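\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,booktabs,tabularx,array,xcolor,hyperref}
\hypersetup{colorlinks=true,linkcolor=blue!45!black,citecolor=blue!45!black,urlcolor=blue!45!black}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\calF}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\Finf}{F_{\inf}}
\newcommand{\odens}{o_{\mathrm{dens}}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Last-Iterate Stationarity for Finite-Step Muon}
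\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implementations of Muon compute their update direction with a few Newton--Schulz iterations. Li and Tan recently proved that, for suitable parameters, the gradients along the whole trajectory of this method tend to zero on every smooth objective that is bounded below. We give short, self-contained proofs of their deterministic and stochastic theorems.
With exact gradients, a triangle inequality in $\ell^2$ replaces their Lyapunov analysis and allows a learning rate at least four times as large.
With noisy gradients, we dominate the momentum error by a scalar linear recursion that telescopes, and then observe that the squared gradient norm has integrable total variation. Almost-sure and mean-square convergence both follow because the tail of a convergent series vanishes. The argument covers all of their polynomial schedules, as well as general schedules satisfying simple monotonicity and summability conditions.
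Finally, we recover their density-one rates.
\end{abstract}

\section{Introduction}\label{sec:intro}

Muon is an optimizer for the weight matrices of neural networks \cite{jordan2024} that has been used to train large language models \cite{liu2025}. It averages past gradients, normalizes the result, and applies a fixed number of Newton--Schulz (NS) iterations to obtain a direction. For smooth nonconvex objectives, most of its convergence theory bounds the gradient norm on average over the iterations \cite{kim2026,peng2026,wang2026}. Li and Tan \cite{liTan2026} established \emph{last-iterate stationarity}: for an objective $F$ and iterates $W_t$,
\[
 \norm{\nabla F(W_t)}\longrightarrow0\qquad(t\to\infty).
\]
Their main result has two parts. The first concerns exact gradients, a positive stabilizer in the normalization, and a small constant learning rate \cite[Theorem~4.2]{liTan2026}. The second concerns unbiased noise of bounded variance, with a learning rate and a momentum gap that decay polynomially. It gives convergence almost surely and in mean square \cite[Theorem~5.2]{liTan2026}.

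A proof has to deal with two difficulties. The direction is aligned with the momentum, so the error between momentum and gradient must be controlled. Also, with decaying learning rates, descent bounds only a weighted sum involving the gradients, and such a bound does not by itself force them to converge. We handle the first difficulty by estimating only sums of the momentum error, with no decay rate for its individual terms. We handle the second by noting that the decrease in $F$ also controls the change in $\norm{\nabla F}^2$.

\paragraph{Contributions.} We prove both parts at full strength, under somewhat weaker hypotheses.
\begin{itemize}
 \item \textbf{A proof for exact gradients without a Lyapunov function.}
 The $\ell^2$ norms of the directions and of the momentum errors bound each other, and one substitution shows that both are finite (Theorem~\ref{thm:fixed}). There are no auxiliary constants to choose. The admissible learning rate increases by a factor of at least four.

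 \item \textbf{Momentum tracking by one telescoping sum.}
 Under noise, the root-mean-square momentum error lies below the solution of a scalar linear recursion. Summing that recursion gives the required bound (Lemma~\ref{lem:tracking}). We do not expand the moving average or estimate products of momentum coefficients.

 \item \textbf{Both modes of convergence from finite variation.}
 The absolute increments of $\norm{\nabla F(W_t)}^2$ have a finite expected sum. This gives almost-sure and mean-square convergence together (Theorem~\ref{thm:stoch}).
\end{itemize}

The proofs in \cite{liTan2026} are the only earlier ones known to us. They pass through ten auxiliary results, where ours use two lemmas; Table~\ref{tab:comparison} matches the steps. Both lemmas are proved in full, and no proof below relies on a cited result. We do not revisit the counterexamples of \cite{liTan2026} or the variants in its appendices.

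\begin{table}[!htb]
\centering
\caption{The steps of the two proofs. Numbers in the middle column refer to \cite{liTan2026}.}
\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.28\linewidth}@{}}
\toprule
\textbf{Step} & \textbf{Li--Tan} & \textbf{This work}\\
\midrule
NS map & Singular-value bounds (3.2) & Same argument\\
Exact gradients & Two Young inequalities, a weighted potential, and a gradient self-bound (4.3, 4.4, B.1, A.1) & Triangle inequality in $\ell^2$\\
Noisy tracking & Three-term expansion and convolution asymptotics (C.4, C.5) & One linear recursion\\
Almost-sure limit & Inexact descent, continuous interpolation, and a disjoint-interval argument (C.2, C.3) & Tail of a convergent series\\
Mean-square limit & Self-bound and dominated convergence (A.1, C.1) & The same tail\\
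\bottomrule
\end{tabularx}
\end{table}

Section~\ref{sec:related} identifies the sources of the ideas we use, and Section~\ref{sec:setup} defines the method. Sections~\ref{sec:fixed} and~\ref{sec:stoch} prove the deterministic and stochastic theorems, and Section~\ref{sec:rates} records the resulting rates. The two lemmas and the rate corollary are proved in the appendices.

\section{Related Work}\label{sec:related}

\paragraph{Muon with finitely many NS iterations.}
Kim and Oh \cite{kim2026} analyze the iteration through its error as an approximation of the polar factor. Peng et al.\ \cite{peng2026} and Wang et al.\ \cite{wang2026} obtain averaged bounds for the quintic used in practice. Peng et al.\ bound the ratio of output to input singular values, as do Li and Tan. Our Lemma~\ref{lem:map} is a restatement of \cite[Lemma~3.2]{liTan2026}, and we also take the setting and the function $\psi_\eps$ from that paper.

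\paragraph{Input--output arguments.}
Comparing the truncated norms of two signals in a feedback loop is the method behind the small-gain and passivity theorems \cite{desoer1975}. Hu and Lessard \cite{hu2017} apply this viewpoint to first-order methods, and Nedi\'c et al.\ \cite{nedic2017} use it for distributed gradient tracking. Moalemi and Forbes \cite{moalemi2026} obtain square-summable gradients for unnormalized momentum methods when $\nabla F$ satisfies a sector condition about a minimizer. Section~\ref{sec:fixed} is an elementary argument of this type, with the sector condition supplied by the NS map.

\paragraph{Momentum tracking.}
Cutkosky and Mehta \cite{cutkosky2020} analyze normalized momentum by expanding its error into initialization, drift, and noise terms. Both \cite{peng2026} and \cite{liTan2026} follow this route. The one-step bound on the second moment of the error is also standard, and is usually placed inside a potential function; see, for example, Fatkhullin et al.\ \cite{fatkhullin2023}. We start from that bound and dominate its square root by a linear recursion. We do not know an earlier use of this particular comparison.

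\paragraph{From summability to convergence.}
Gradient convergence under decaying steps is commonly proved by excluding repeated excursions of the gradient norm, as in Bertsekas and Tsitsiklis \cite{bertsekas2000} and Li and Milzarek \cite{liMilzarek2022}. The interpolation lemma of Li and Tan is a form of Barb\u{a}lat's lemma, whose variants and direct proofs are discussed in \cite{tao1997,farkas2016}. The idea of summing the increments of $\norm{\nabla F}^2$ appears in Bottou's analysis of stochastic gradient descent \cite{bottou1998} and in \cite[Corollary~4.12]{bottou2018}, under additional differentiability assumptions. We borrow this idea. For Muon it becomes simpler: the directions are bounded and aligned with their inputs, so the increments are absolutely summable when the gradient is merely Lipschitz.

\section{Preliminaries}\label{sec:setup}

\subsection{The Objective and the Muon Iteration}
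We equip $\RR^{m\times n}$ with the Frobenius inner product and norm. The following assumption is in force in all statements.

\begin{assumption}[Smooth objective with a lower bound]\label{ass:smooth}
The function $F:\RR^{m\times n}\to\RR$ is differentiable, $\nabla F$ is $L$-Lipschitz for some $L>0$, and $F\ge\Finf$ for some $\Finf\in\RR$.
\end{assumption}

Fix an integer $J\ge1$, a stabilizer $\eps\ge0$, and $(a,b,c)=(3.4445,-4.7750,2.0315)$. The NS map is given by $\Phi_\eps(0)=0$ and, for $N\ne0$, by $\Phi_\eps(N)=Z_J$, where
\begin{equation}\label{eq:ns}
 Z_0=\frac{N}{\norm N+\eps},\qquad
 Z_{j+1}=aZ_j+bZ_jZ_j^\top Z_j+c(Z_jZ_j^\top)^2Z_j.
\end{equation}
The initial matrices $W_1,M_0$ and the parameters $\eta_t>0$, $\beta_t\in[0,1)$, $\theta_t\in[0,1]$ are deterministic. Write $\alpha_t=1-\beta_t$ and $g_t=\nabla F(W_t)$. At step $t\ge1$, Muon receives $G_t=g_t+\zeta_t$ and computes
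\begin{equation}\label{eq:muon}
\begin{aligned}
 M_t&=\beta_tM_{t-1}+\alpha_tG_t,&\qquad N_t&=\theta_tM_t+(1-\theta_t)G_t,\\
 D_t&=\Phi_\eps(N_t),& W_{t+1}&=W_t-\eta_tD_t.
\end{aligned}
\end{equation}
Ordinary momentum corresponds to $\theta_t=1$, and Nesterov momentum to $\theta_t=\beta_t$.

\subsection{Bounds for the Newton--Schulz Map}
Let $P(s)=as+bs^3+cs^5$. Its $J$-fold composition has the form $P^{\circ J}(s)=sQ(s)$ for a polynomial $Q$. Set
\[
 \ell=\min_{[0,1]}Q,\qquad u=\max_{[0,1]}Q,\qquad
 \psi_\eps(x)=\frac{x^2}{x+\eps}\quad(x>0),\qquad\psi_\eps(0)=0.
\]
The constants $\ell$ and $u$ are the $\ell_J$ and $u_J$ of \cite{liTan2026}. Since $\psi_\eps'(x)=1-\eps^2/(x+\eps)^2\in(0,1]$ for $x>0$, the function $\psi_\eps$ is strictly increasing and $1$-Lipschitz on $[0,\infty)$.

\begin{lemma}[Size and alignment of the direction]\label{lem:map}
We have $0<\ell\le u<\infty$. For every matrix $N$, the direction $D=\Phi_\eps(N)$ satisfies $\norm D\le u$ and
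\begin{gather}
 \ell\,\psi_\eps(\norm N)\le\ip ND\le\norm N\norm D\le u\,\psi_\eps(\norm N),\label{eq:align}\\
 \frac\eps u\norm D^2\le\ip ND.\label{eq:sector}
\end{gather}
\end{lemma}

Appendix~\ref{app:map} derives these bounds from a singular-value decomposition. We use no other property of $\Phi_\eps$.

\subsection{Error Recursion and Summed Descent}
Put $e_t=M_t-g_t$, $r_t=N_t-g_t$, and $\Delta=F(W_1)-\Finf$. From \eqref{eq:muon} and the Lipschitz bound,
\begin{gather}
 e_{t+1}=\beta_{t+1}(e_t+g_t-g_{t+1})+\alpha_{t+1}\zeta_{t+1},\qquad
 r_t=\theta_te_t+(1-\theta_t)\zeta_t,\label{eq:error}\\
 \norm{g_{t+1}-g_t}\le L\eta_t\norm{D_t}.\label{eq:drift}
\end{gather}
Smoothness also gives $F(W_{t+1})\le F(W_t)-\eta_t\ip{g_t}{D_t}+\frac L2\eta_t^2\norm{D_t}^2$. Substituting $g_t=N_t-r_t$ and summing, we obtain on every trajectory, for every $T$,
\begin{equation}\label{eq:descent}
 \sum_{t=1}^T\eta_t\ip{N_t}{D_t}
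 \le\Delta+\sum_{t=1}^T\eta_t\norm{r_t}\norm{D_t}+\frac L2\sum_{t=1}^T\eta_t^2\norm{D_t}^2.
\end{equation}

\section{Last-Iterate Convergence with Exact Gradients}\label{sec:fixed}

In this section the gradients are exact and the parameters are constant. A positive stabilizer is then needed, since for $\eps=0$ the method can oscillate on a quadratic \cite[Proposition~4.1]{liTan2026}.

\begin{theorem}[Stationarity at a constant learning rate]\label{thm:fixed}
Let $\zeta_t=0$, $\eps>0$, $\beta_t=\beta\in[0,1)$, $\theta_t=\theta\in[0,1]$, and $\eta_t=\eta>0$. Suppose that
\begin{equation}\label{eq:step}
 \gamma:=\frac\eps u-L\eta\left(\frac12+\frac{\theta\beta}{1-\beta}\right)>0.
\end{equation}
Then
\[
 \sum_{t\ge1}\norm{D_t}^2<\infty,\qquad
 \sum_{t\ge1}\norm{M_t-g_t}^2<\infty,\qquad
 \sum_{t\ge1}\norm{g_t}^2<\infty,
\]
and hence $\norm{\nabla F(W_t)}\to0$.
\end{theorem}

The factor in parentheses in \eqref{eq:step} is less than $1/(1-\beta)$. The theorem therefore applies whenever $\eta\le\eps(1-\beta)/(Lu)$. It contains \cite[Theorem~4.2]{liTan2026}, which has the same conclusions for $\eta\le\eps(1-\beta)/(4Lu)$.

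\subsection{Proof: Comparing Two Sums of Squares}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Fix $T$, and let
\[
 X=\Bigl(\sum_{t=1}^T\norm{D_t}^2\Bigr)^{1/2},\qquad
 Y=\Bigl(\sum_{t=1}^T\norm{e_t}^2\Bigr)^{1/2}.
\]
By \eqref{eq:error} and \eqref{eq:drift}, $\norm{e_{t+1}}\le\beta\norm{e_t}+\beta L\eta\norm{D_t}$. The triangle inequality in $\RR^T$ gives $Y\le\norm{e_1}+\beta Y+\beta L\eta X$, that is,
\begin{equation}\label{eq:gain}
 Y\le\frac{\norm{e_1}+\beta L\eta X}{1-\beta}.
\end{equation}
Since $r_t=\theta e_t$, applying \eqref{eq:sector} and Cauchy--Schwarz in \eqref{eq:descent} gives
\[
 \frac\eps uX^2\le\frac\Delta\eta+\theta XY+\frac{L\eta}2X^2.
\]
Substituting \eqref{eq:gain}, we find
\[
 \gamma X^2\le\frac\Delta\eta+\frac{\theta\norm{e_1}}{1-\beta}X.
\]
As $\gamma>0$, this bounds $X$ independently of $T$, and \eqref{eq:gain} then bounds $Y$. So the first two series converge.

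In particular, $\norm{D_t}\le\ell/2$ for all large $t$. By \eqref{eq:align}, $\ell\norm{N_t}\le(\norm{N_t}+\eps)\norm{D_t}$, so $\norm{N_t}\le(2\eps/\ell)\norm{D_t}$ for those $t$. Hence $g_t=N_t-\theta e_t$ is square-summable too.
\end{proof}

\section{Last-Iterate Convergence with Noisy Gradients}\label{sec:stoch}

Under persistent noise, constant parameters no longer suffice \cite[Proposition~5.1]{liTan2026}. We keep the noise model of that paper. The matrices $W_t$ and $M_{t-1}$ are $\calF_{t-1}$-measurable for a filtration $(\calF_t)_{t\ge0}$, and for some $\sigma\ge0$, almost surely,
\begin{equation}\label{eq:noise}
 \EE[\zeta_t\mid\calF_{t-1}]=0,\qquad
 \EE[\norm{\zeta_t}^2\mid\calF_{t-1}]\le\sigma^2.
\end{equation}
Call a schedule \emph{admissible} if the sequences $\alpha_t$ and $\eta_t/\alpha_{t+1}$ are nonincreasing and
\begin{equation}\label{eq:admissible}
 \sum_{t\ge1}\eta_t=\infty,\qquad
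 \sum_{t\ge1}\frac{\eta_t^2}{\alpha_{t+1}}<\infty,\qquad
 \sum_{t\ge1}\eta_t\sqrt{\alpha_{t+1}}<\infty.
\end{equation}
Li and Tan use the schedules
\begin{equation}\label{eq:polynomial}
 \eta_t=\eta_0t^{-p},\qquad\alpha_t=\alpha_0t^{-q},\qquad
 \tfrac34<p\le1,\qquad2(1-p)<q<2p-1,
\end{equation}
with $\eta_0>0$ and $0<\alpha_0\le1$. All of these are admissible. Indeed, $0<q<p$, so both $\alpha_t$ and $\eta_t/\alpha_{t+1}=(\eta_0/\alpha_0)\,t^{q-p}(1+1/t)^q$ decrease. The three conditions in \eqref{eq:admissible} become $p\le1$, $2p-q>1$, and $p+q/2>1$, which hold by \eqref{eq:polynomial}.

\begin{theorem}[Stationarity under noise of bounded variance]\label{thm:stoch}
Let $\eps\ge0$. Assume \eqref{eq:noise}, let the schedule be admissible, and let $\beta_t\le\theta_t\le1$ for all $t$. Then
\begin{equation}\label{eq:limits}
 \norm{g_t}\to0\quad\text{a.s.},\qquad\EE\norm{g_t}^2\to0,
\end{equation}
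and
\begin{equation}\label{eq:weighted}
 \sum_{t\ge1}\eta_t\psi_\eps(\norm{g_t})<\infty,\qquad
 \sum_{t\ge1}\eta_t\norm{g_t}^2<\infty\qquad\text{a.s.}
\end{equation}
Moreover, the squared gradient norm has integrable total variation:
\begin{equation}\label{eq:variation}
 \EE\sum_{t\ge1}\Bigl|\norm{g_{t+1}}^2-\norm{g_t}^2\Bigr|<\infty.
\end{equation}
\end{theorem}

Conclusions \eqref{eq:limits} and \eqref{eq:weighted}, for the schedules \eqref{eq:polynomial} and $\theta_t\in\{1,\beta_t\}$, make up \cite[Theorem~5.2]{liTan2026}. The cases $\eps=0$ and $p=1$ are included. The additional conclusion \eqref{eq:variation} is what we use to prove \eqref{eq:limits}.

\subsection{Proof: A Linear Majorant and Finite Variation}

The noise enters the proof only through the following lemma.

\begin{lemma}[Summable tracking error]\label{lem:tracking}
Under the hypotheses of Theorem~\ref{thm:stoch}, $\sum_{t\ge1}\eta_t\EE\norm{r_t}<\infty$.
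\end{lemma}

The idea is that, for the purpose of bounding $(\EE\norm{e_t}^2)^{1/2}$, the centered noise $\zeta_t$ in \eqref{eq:error} can be replaced by a deterministic error of size $\sigma\sqrt{\alpha_t}$. The resulting recursion is linear and telescopes. Appendix~\ref{app:tracking} gives the proof.

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Since $\alpha_{t+1}\le1$, \eqref{eq:admissible} implies $\sum_t\eta_t^2<\infty$. Using \eqref{eq:align} and $\norm{D_t}\le u$ in \eqref{eq:descent} gives
\[
 \ell\sum_{t\ge1}\eta_t\psi_\eps(\norm{N_t})
 \le\Delta+u\sum_{t\ge1}\eta_t\norm{r_t}+\frac{Lu^2}2\sum_{t\ge1}\eta_t^2.
\]
The right side has finite expectation by Lemma~\ref{lem:tracking}. Thus
\begin{equation}\label{eq:budget}
 \EE\sum_{t\ge1}\eta_tA_t<\infty,\qquad\text{where }A_t:=\psi_\eps(\norm{N_t})+\norm{r_t}.
\end{equation}
We have $\norm{g_t}\le\norm{N_t}+\norm{r_t}$. Because $\psi_\eps$ is increasing and $1$-Lipschitz, and by Lemma~\ref{lem:map},
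\begin{equation}\label{eq:two}
 \psi_\eps(\norm{g_t})\le A_t,\qquad\norm{g_t}\norm{D_t}\le uA_t.
\end{equation}

The first bound in \eqref{eq:two} shows that the first series in \eqref{eq:weighted} converges almost surely. As $\sum_t\eta_t=\infty$, it follows that $\liminf_t\norm{g_t}=0$ almost surely. The second bound, together with \eqref{eq:drift}, gives
\[
 \Bigl|\norm{g_{t+1}}^2-\norm{g_t}^2\Bigr|
 \le2\norm{g_t}\norm{g_{t+1}-g_t}+\norm{g_{t+1}-g_t}^2
 \le2Lu\,\eta_tA_t+L^2u^2\eta_t^2,
\]
so \eqref{eq:variation} follows from \eqref{eq:budget}. Telescoping from time $t$ to later times along which the gradient tends to zero, we get
\[
 \norm{g_t}^2\le\sum_{k\ge t}\Bigl|\norm{g_{k+1}}^2-\norm{g_k}^2\Bigr|\qquad\text{a.s.}
\]
By \eqref{eq:variation}, the right side is almost surely the tail of a convergent series, and so is its expectation. This proves both limits in \eqref{eq:limits}.

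Finally, $\norm{g_t}$ is almost surely bounded, and $\norm{g_t}^2=(\norm{g_t}+\eps)\psi_\eps(\norm{g_t})$. Hence the second series in \eqref{eq:weighted} converges almost surely as well.
\end{proof}

\section{Density-One Rates as a Consequence}\label{sec:rates}

Li and Tan show that neither regime guarantees a polynomial rate at every iteration, but that both do outside a sparse set of iterations \cite[Proposition~6.1 and Theorem~6.3]{liTan2026}. In their notation, $h_t=\odens(\rho_t)$ means that $\{t:h_t>\delta\rho_t\}$ has natural density zero for each $\delta>0$. These rates depend only on the summability statements proved above.

\begin{corollary}[Density-one rates]\label{cor:density}
In the setting of Theorem~\ref{thm:fixed}, $\norm{g_t}=\odens(t^{-1/2})$. In the setting of Theorem~\ref{thm:stoch}, with a schedule \eqref{eq:polynomial} and $p<1$, almost surely
\[
 \norm{g_t}=\odens\bigl(t^{-(1-p)/2}\bigr)\quad\text{if }\eps>0,\qquad
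 \norm{g_t}=\odens\bigl(t^{-(1-p)}\bigr)\quad\text{if }\eps=0.
\]
\end{corollary}

The deduction is essentially their counting argument, which Appendix~\ref{app:density} includes for completeness.

\appendix

\section{Proof for Section~\ref{sec:setup}: The Newton--Schulz Map}\label{app:map}

\begin{proof}[Proof of Lemma~\ref{lem:map}]
Since $c>0$ and $b^2<23<4ac$, the quartic $a+bs^2+cs^4$ is positive on $\RR$. The number $Q(s)$ is the product of its values at $s,P(s),\dots,P^{\circ(J-1)}(s)$. So $Q$ is positive, and $0<\ell\le u<\infty$ by compactness.

The inequalities are trivial for $N=0$. Otherwise, take a singular-value decomposition $N=U\diag(s_i)V^\top$ and put $R=\norm N+\eps$. Each step of \eqref{eq:ns} keeps $U$ and $V$ and applies $P$ to the diagonal entries. Thus $D=U\diag(\lambda_is_i/R)V^\top$, where $\lambda_i=Q(s_i/R)\in[\ell,u]$. Consequently,
\[
 \ip ND=\frac1R\sum_i\lambda_is_i^2\ge\frac{\ell\norm N^2}{R},\qquad
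 \norm D^2=\frac1{R^2}\sum_i\lambda_i^2s_i^2\le\frac uR\ip ND.
\]
The second inequality gives \eqref{eq:sector}, because $R\ge\eps$. With Cauchy--Schwarz it also gives $\norm D\le u\norm N/R\le u$. This bound and the first inequality prove \eqref{eq:align}.
\end{proof}

\section{Proof for Section~\ref{sec:stoch}: Momentum Tracking}\label{app:tracking}

\begin{proof}[Proof of Lemma~\ref{lem:tracking}]
Let $y_t=(\EE\norm{e_t}^2)^{1/2}$. Since $e_1=\beta_1(M_0-g_1)+\alpha_1\zeta_1$, we have $y_1<\infty$. Define real numbers
\begin{equation}\label{eq:majorant}
 z_1=\max\{y_1,\sigma\},\qquad
 z_{t+1}=\beta_{t+1}(z_t+Lu\eta_t)+\alpha_{t+1}\,\sigma\sqrt{\alpha_{t+1}}.
\end{equation}

\emph{Part I: comparison.} We claim that $z_t\ge\sigma\sqrt{\alpha_t}$ and $z_t\ge y_t$ for all $t$. This is clear for $t=1$. Assume it for $t$, and abbreviate $\alpha=\alpha_{t+1}$, $\beta=\beta_{t+1}$, and $x=z_t+Lu\eta_t$. As $\alpha\le\alpha_t$, we have $x\ge\sigma\sqrt\alpha$. The number $z_{t+1}$ is a convex combination of $x$ and $\sigma\sqrt\alpha$, so $z_{t+1}\ge\sigma\sqrt\alpha$.

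The matrix $e_t+g_t-g_{t+1}=M_t-g_{t+1}$ is $\calF_t$-measurable. By \eqref{eq:drift} and the triangle inequality, its root-mean-square norm is at most $y_t+Lu\eta_t\le x$. By \eqref{eq:noise}, it is orthogonal to $\zeta_{t+1}$ in mean square. Hence \eqref{eq:error} gives
\[
 y_{t+1}^2\le(\beta x)^2+\alpha\bigl(\sigma\sqrt\alpha\bigr)^2
 \le\bigl(\beta x+\alpha\sigma\sqrt\alpha\bigr)z_{t+1}=z_{t+1}^2,
\]
where the second inequality uses $\beta x\le z_{t+1}$ and $\sigma\sqrt\alpha\le z_{t+1}$. This proves the claim. Since $1-\theta_t\le\alpha_t\le\sqrt{\alpha_t}$, the formula for $r_t$ in \eqref{eq:error} now yields
\[
 \EE\norm{r_t}\le y_t+\sigma\sqrt{\alpha_t}\le2z_t.
\]

\emph{Part II: telescoping.} By \eqref{eq:majorant}, $\alpha_{t+1}z_t\le z_t-z_{t+1}+Lu\eta_t+\sigma\alpha_{t+1}^{3/2}$. Multiply by $w_t=\eta_t/\alpha_{t+1}$ and use $w_{t+1}\le w_t$ to get
\[
 \eta_tz_t\le w_tz_t-w_{t+1}z_{t+1}+Lu\frac{\eta_t^2}{\alpha_{t+1}}+\sigma\eta_t\sqrt{\alpha_{t+1}}.
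\]
Summing over $t$ and applying \eqref{eq:admissible} gives $\sum_t\eta_tz_t<\infty$, which proves the lemma.
\end{proof}

\section{Proof for Section~\ref{sec:rates}: Density-One Rates}\label{app:density}

\begin{proof}[Proof of Corollary~\ref{cor:density}]
Suppose that $\sum_tt^{-p}\norm{g_t}^\nu<\infty$ for some $p\in[0,1)$ and $\nu>0$. For $\delta>0$, let $S=\{t:\norm{g_t}>\delta t^{-(1-p)/\nu}\}$. Each $t\in S$ contributes at least $\delta^\nu/t$ to the series, so $\sum_{t\in S}1/t<\infty$. For positive integers $K$ and $T$,
\[
 \frac{\#(S\cap[1,T])}{T}\le\frac KT+\sum_{t\in S,\ t>K}\frac1t.
\]
Letting $T\to\infty$ and then $K\to\infty$ shows that $S$ has density zero. Theorem~\ref{thm:fixed} supplies the hypothesis with $p=0$ and $\nu=2$. In the noisy case, \eqref{eq:weighted} supplies it almost surely with $\nu=2$, and with $\nu=1$ when $\eps=0$, since $\psi_0(x)=x$.
\end{proof}

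\end{document}
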